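# The exact condition on the backward operator for uniform linear convergence of forward-backward-forward type methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thong (J. Ind. Manag. Optim. 22, 405–421 (2026)) showed that three adaptive forward-backward-forward methods solve $0\in(A+B)x$ at an R-linear rate for every monotone Lipschitz operator $A$, provided that $B$ is strongly monotone. We ask which maximal monotone operators $B$ have this effect. We work in a real Hilbert space, under a standard bound on the inertial and relaxation parameters. From the graph of $B$ we define a number $L_B\in[0,\infty]$, and we prove that a single R-linear rate serves all monotone $L$-Lipschitz operators $A$ if and only if $L<L_B$. The condition $L_B=\infty$ is equivalent to strong monotonicity for subdifferentials, but it is strictly weaker in general. If $\rho_B(L)$ is the worst rate over all such $A$, all starting points and all step size data with $\lambda_1\ge\mu/L$, then $L(1-\rho_B(L))$ tends to an explicit multiple of the modulus of strong monotonicity of $B$ as $L\to\infty$. When the rate may depend on $A$ and on the starting points, a local form of the condition is sufficient. It is necessary for linear $B$ and for semialgebraic $B$ in finite dimension, but not for all $B$.

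**Keywords:** forward-backward-forward method; monotone inclusion; R-linear rate; necessary condition; adaptive step size

**Mathematics Subject Classification:** 47H05, 47J25, 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is monotone and $L$-Lipschitz continuous, and $B:H\to2^H$ is maximal monotone. We consider the problem

$$\text{find } p\in H \text{ such that } 0\in(A+B)p, \tag{1.1}$$

and write $\Omega$ for its solution set.

The forward-backward method [1, 2] may diverge under these assumptions. Tseng [3] restored convergence by adding a second forward step:

$$v_n=(I+\lambda_nB)^{-1}(u_n-\lambda_nAu_n),\qquad u_{n+1}=v_n-\lambda_n(Av_n-Au_n).$$

He also obtained a linear rate under a Lipschitz-type condition on $(A+B)^{-1}$. Boţ, Sedlmayer and Vuong [4] proved weak convergence of a relaxed inertial version. Le et al. [5] recently treated the case where the sum is strongly monotone and the two operators need not be monotone.

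Thong [6] studied the plain, inertial and relaxed inertial methods with the adaptive step size of Liu and Yang [7]. His extra hypothesis concerns $B$ alone: if $B$ is strongly monotone, the methods converge R-linearly whatever $A$ is. The rate in his proofs depends on $A$ only through $L$. This suggests the following question.

*Which backward operators $B$ force linear convergence for every forward operator $A$? Is strong monotonicity necessary?*

The closest converse result that we know is due to Luke, Teboulle and Thao [8]. They show that metric subregularity is necessary if every step reduces the distance to the solution set by a fixed factor. Operators whose resolvents are contractions are described in [9]. Both results start from a one-step inequality. An R-linear estimate $\|u_n-p\|\le c\rho^n$ with an unspecified constant $c$ says nothing about any given step, so a different argument is needed.

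Our answer uses the quantities

$$\delta_B(M):=\inf\left\{\frac{\langle b-b',x-x'\rangle}{\|x-x'\|^2}:\ b\in Bx,\ b'\in Bx',\ x\ne x',\ \|b-b'\|\le M\|x-x'\|\right\} \tag{1.2}$$

and

$$L_B:=\inf\{M>0:\delta_B(M)=0\},$$

where $\inf\emptyset=+\infty$. Let $\alpha$, $\theta$ and $\mu$ be the inertial, relaxation and step size parameters. We assume that they satisfy the bound of [4], which covers the ranges in [6], and prove the following.

- For any fixed step size data, one R-linear rate serves all monotone $L$-Lipschitz operators $A$ if and only if $L<L_B$ (Theorem 3.6). Strong monotonicity is necessary for this when $B$ is a subdifferential, but not in general, even in the plane.
- Let $\rho_B(L)$ be the worst rate over $A$, the starting points and the step size data with $\lambda_1\ge\mu/L$. Then for every $B$,
$$\lim_{L\to\infty}L\,(1-\rho_B(L))=\frac{\theta\mu}{1-\alpha}\,\delta_B(\infty),$$
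where $\delta_B(\infty)$ is the modulus of strong monotonicity of $B$ (Theorem 3.9).
- If the rate may depend on $A$ and on the starting points, a local form of $L_B=\infty$ is sufficient. It is also necessary when $B$ is linear, or semialgebraic in finite dimension (Theorem 3.11).

The inequality $L<L_B$ makes $(A+B)^{-1}$ Lipschitz continuous, so the sufficiency statements are close to Tseng's theorem. The main contribution is the converse, which must produce slow sequences for a prescribed $B$ with no smoothness at all.

Geometrically, $L_B$ is the lowest height at which the closure of the scaled relative graph [10] of $B$ meets the imaginary axis. Theorem 3.6 is similar in spirit to the radius theorems of [11] and to the converse passivity theorems of [12]. Those results concern regularity and input-output stability rather than asymptotic rates of iterates.

Section 2 collects the tools. Section 3 contains the algorithm, the theorems and the examples, and Section 4 concludes.

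## 2. Preliminaries

We write $\operatorname{Graph}(T)$ for the graph of an operator $T$ and $P_V$ for the metric projection onto a closed convex set $V$. If $V$ is a closed convex cone, then $x-P_Vx\perp P_Vx$, and $\|P_Vx\|\ge\langle x,d\rangle$ for every unit vector $d\in V$.

**Definition 2.1.** A sequence $\{u_n\}$ converges *R-linearly* to $p$ with rate $\rho\in[0,1)$ if $\|u_n-p\|\le c\rho^n$ for some $c>0$ and all $n$. The constant $c$ may depend on the sequence.

**Definition 2.2.** A *chord* of $T:H\to2^H$ is a pair

$$(d,z)=\frac{(x-x',\,b-b')}{\|x-x'\|},\qquad b\in Tx,\quad b'\in Tx',\quad x\ne x'.$$

Thus $\delta_B(M)$ is the infimum of $\langle z,d\rangle$ over the chords of $B$ with $\|z\|\le M$. It is nonincreasing in $M$, and its limit $\delta_B(\infty)$ is the infimum over all chords. The operator $B$ is strongly monotone exactly when $\delta_B(\infty)>0$.

For a unit vector $d$ and a vector $f\perp d$, put

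$$S_{d,f}\,x:=\langle x,f\rangle d-\langle x,d\rangle f .$$

This operator is skew, has norm $\|f\|$, and satisfies $S_{d,f}\,d=-f$. It maps $\operatorname{span}\{d,f\}$ into itself and vanishes on the orthogonal complement.

We use the following known facts.

**Lemma 2.3.**

(i) ([13]) *The sum of a maximal monotone operator and a monotone Lipschitz mapping on $H$ is maximal monotone. The graph of a maximal monotone operator is sequentially weak-strong closed. If such an operator is $\ell$-strongly monotone, its inverse is defined on $H$ and is $1/\ell$-Lipschitz.*

(ii) (Baillon–Haddad, see [13]) *If the subdifferential of a convex function is single-valued and $1/m$-Lipschitz on $H$, its inverse is $m$-strongly monotone.*

(iii) (Rademacher, see [14]) *A Lipschitz mapping from $\mathbb R^k$ to a Hilbert space is Fréchet differentiable almost everywhere. Its Lipschitz constant is the essential supremum of the norm of its derivative.*

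(iv) (Curve selection, see [15]) *If $x$ lies in the closure of a semialgebraic set $Z$, there is a continuous path $\gamma$ on $[0,1]$ with $\gamma(0)=x$ and $\gamma((0,1])\subset Z$.*

## 3. Main results

The following two conditions are in force throughout this section.

**Condition 3.1.** $B$ is maximal monotone, and $A$ is monotone and $L$-Lipschitz continuous with $0<L<\infty$.

**Condition 3.2.** $\mu\in(0,1)$, $\alpha\in[0,1)$ and

$$0<\theta<\frac{2(1-\alpha)^2}{(1+\mu)(1-\alpha+2\alpha^2)}. \tag{3.1}$$

**Algorithm 3.1.**

**Initialization:** Choose $u_0,u_1\in H$ and the *step size data*: a number $\lambda_1>0$ and a summable sequence $\tau_n\ge0$. Set $n:=1$.

**Step 1.** Compute

$$w_n=u_n+\alpha(u_n-u_{n-1}),\qquad v_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n).$$

**Step 2.** Compute

$$u_{n+1}=(1-\theta)w_n+\theta\big(v_n-\lambda_n(Av_n-Aw_n)\big),$$

$$\lambda_{n+1}=\min\left\{\frac{\mu\|w_n-v_n\|}{\|Aw_n-Av_n\|},\ \lambda_n+\tau_n\right\},$$

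where the quotient is $+\infty$ if $Aw_n=Av_n$. Increase $n$ by one and return to Step 1.

**Remark 3.1.** (a) Inequality (3.1) comes from [4]. The three methods of [6], without their stopping test, are the cases $(\alpha,\theta)=(0,1)$, $\theta=1$ and $\theta<1$. The first clearly satisfies (3.1). For the other two, the bounds in [6] give $\alpha(1+\alpha)\le\gamma\xi(1-\alpha)$ and $\gamma<1-\alpha$, where $\xi=\frac{(1-\mu)^2}{2\theta}\le\frac2{\theta(1+\mu)}-1$. Hence
$$\alpha(1+\alpha)<\Big(\frac2{\theta(1+\mu)}-1\Big)(1-\alpha)^2,$$
which is (3.1).

(b) Dividing $A,B$ by $L$ and multiplying $\lambda_1,\tau_n$ by $L$ leaves $\{u_n\}$ unchanged. Since $\delta_{B/L}(M)=\delta_B(LM)/L$, we may take $L=1$ in proofs.

### 3.1. Linear convergence below the threshold

Put

$$e_n:=\frac{\alpha}{1-\alpha}(u_n-u_{n-1}),\qquad x_n:=u_n+e_n,\qquad b_n:=\frac{w_n-v_n}{\lambda_n}-Aw_n\in Bv_n,$$

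$$g_n:=Av_n+b_n\in(A+B)v_n,\qquad h_n:=\frac{\theta\lambda_n}{1-\alpha},\qquad s_n:=h_ng_n .$$

Then $u_{n+1}=w_n-(1-\alpha)s_n$, and the algorithm becomes

$$w_n=x_n-\alpha e_n,\qquad x_{n+1}=x_n-s_n,\qquad e_{n+1}=\alpha(e_n-s_n). \tag{3.2}$$

For $y\in H$, define

$$E_n(y):=\|x_n-y\|^2+\|e_n\|^2,\qquad D_n:=\big(\|s_n\|^2+\|e_n\|^2+\|x_n-v_n\|^2\big)^{1/2}.$$

The function $\sqrt{E_n(\cdot)}$ is $1$-Lipschitz, and

$$\|u_n-y\|^2\le2E_n(y),\qquad \sqrt{E_n(y)}\le\|v_n-y\|+D_n. \tag{3.3}$$

We also set

$$\underline\lambda:=\min\Big\{\lambda_1,\frac\mu L\Big\},\qquad \Lambda:=\lambda_1+\sum_n\tau_n,\qquad \underline h:=\frac{\theta\underline\lambda}{1-\alpha},\qquad \bar h:=\frac{\theta\Lambda}{1-\alpha}.$$

Fix $\bar\mu\in(\mu,1)$ such that (3.1) still holds with $\bar\mu$ in place of $\mu$. Call an index $n$ *regular* if $\lambda_n\|Aw_n-Av_n\|\le\bar\mu\|w_n-v_n\|$. The next lemma puts the step size bounds of [7] and the Lyapunov estimate of [4] in the form that we need.

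**Lemma 3.2.**

(i) *We have $\underline\lambda\le\lambda_n\le\Lambda$, and at most $N:=\lceil\Lambda/((1-\mu/\bar\mu)\underline\lambda)\rceil$ indices are irregular.*

(ii) *There is $c_0\in(0,1)$, depending only on $\alpha,\theta,\mu$, such that for all regular $n$ and all $y\in H$,*
$$E_{n+1}(y)\le E_n(y)-2\langle s_n,v_n-y\rangle-c_0D_n^2. \tag{3.4}$$

(iii) *There is $K_0\ge1$, depending only on $\alpha,\theta,\Lambda L$, such that for all $n$ and all $a\in(A+B)y$,*
$$\|v_n-y\|+\|s_n\|+\sqrt{E_{n+1}(y)}\le K_0\big(\sqrt{E_n(y)}+\|a\|/L\big).$$

(iv) *If $p\in\Omega$, then $E_n(p)\le K_0^{2N}E_1(p)$, the sequence $\{E_n(p)\}$ is eventually nonincreasing, and $D_n\to0$.*

*Proof.* (i) The bounds follow by induction. At an irregular index, $\lambda_{n+1}<(\mu/\bar\mu)\lambda_n$, so the step size drops by at least $(1-\mu/\bar\mu)\underline\lambda$. The sum of all drops is at most $\Lambda$.

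(ii) Regularity means $\|\lambda_ng_n-(w_n-v_n)\|\le\bar\mu\|w_n-v_n\|$. Therefore

$$(1-\bar\mu)\|w_n-v_n\|\le\|\lambda_ng_n\|\le(1+\bar\mu)\|w_n-v_n\| \tag{3.5}$$

and

$$2\langle\lambda_ng_n,w_n-v_n\rangle\ge\|\lambda_ng_n\|^2+(1-\bar\mu^2)\|w_n-v_n\|^2\ge\frac{2}{1+\bar\mu}\|\lambda_ng_n\|^2 .$$

Thus $2\langle s_n,w_n-v_n\rangle\ge\beta\|s_n\|^2$, where

$$\beta:=\frac{2(1-\alpha)}{\theta(1+\bar\mu)}>\beta_0:=\frac{1-\alpha+2\alpha^2}{1-\alpha}.$$

Using (3.2) and $x_n-v_n=w_n-v_n+\alpha e_n$, we obtain

$$\begin{aligned}
E_{n+1}(y)-E_n(y)+2\langle s_n,v_n-y\rangle
&\le(1-\beta)\|s_n\|^2-2\alpha\langle s_n,e_n\rangle+\alpha^2\|e_n-s_n\|^2-\|e_n\|^2\\
&=-(1-\alpha^2)\Big\|e_n+\frac{\alpha}{1-\alpha}s_n\Big\|^2-(\beta-\beta_0)\|s_n\|^2 .
\end{aligned}$$

The last expression is a negative definite form in $(e_n,s_n)$. By (3.5), $\|x_n-v_n\|$ is at most a constant multiple of $\|e_n\|+\|s_n\|$. This gives (3.4).

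(iii) We have $y=(I+\lambda_nB)^{-1}(y-\lambda_nAy+\lambda_na)$, and the resolvent is nonexpansive. Hence

$$\|v_n-y\|\le(1+\Lambda L)\|w_n-y\|+\Lambda\|a\|.$$

Combine this with the three bounds

$$\|w_n-y\|\le2\sqrt{E_n(y)},\qquad \|s_n\|\le\frac{\theta(1+\Lambda L)}{1-\alpha}\|w_n-v_n\|,\qquad \sqrt{E_{n+1}(y)}\le\sqrt{E_n(y)}+2\|s_n\|.$$

(iv) Monotonicity gives $\langle s_n,v_n-p\rangle\ge0$. Apply (ii) at the regular indices and (iii), with $a=0$, at the others. □

**Proposition 3.3.** *Let $M>L$, and let $\delta$ be a real number with $0<\delta\le\delta_B(M)$. Then (1.1) has exactly one solution $p$, and $\{u_n\}$ converges to $p$ R-linearly with rate $1-\kappa$, where*

$$\kappa:=\min\left\{\frac{\underline h\delta}{1+2\underline h\delta/c_0},\ \frac{c_0}{2}\Big(1+\frac1{\underline h(M-L)}\Big)^{-2}\right\}. \tag{3.6}$$

*Proof.* Every chord of $A+B$ has the form $(d,z+z')$, where $(d,z)$ is a chord of $B$, $\|z'\|\le L$ and $\langle z',d\rangle\ge0$. Considering the cases $\|z\|\le M$ and $\|z\|>M$, we get

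$$\|z+z'\|\ge m:=\min\{\delta,M-L\}.$$

This proves uniqueness. For existence, fix $a\in(A+B)y$. For $0<t<m$, let $y_t$ solve $t(y-y_t)\in(A+B)y_t$. Then $(m-t)\|y_t-y\|\le\|a\|$. So $y_t$ has a weak sequential cluster point as $t\downarrow0$, and this point solves (1.1).

Now let $n$ be regular, and recall that $-Ap\in Bp$.

If $\|b_n+Ap\|\le M\|v_n-p\|$, then $\langle s_n,v_n-p\rangle\ge\underline h\delta\|v_n-p\|^2$. Moreover, (3.3) and the Cauchy–Schwarz inequality give

$$E_n(p)\le\Big(\frac1{2\underline h\delta}+\frac1{c_0}\Big)\big(2\underline h\delta\|v_n-p\|^2+c_0D_n^2\big).$$

Otherwise $\|g_n\|\ge(M-L)\|v_n-p\|$, and (3.3) gives

$$E_n(p)\le\Big(1+\frac1{\underline h(M-L)}\Big)^2D_n^2 .$$

In both cases (3.4) yields $E_{n+1}(p)\le(1-2\kappa)E_n(p)\le(1-\kappa)^2E_n(p)$. All large indices are regular, so the claim follows from (3.3). □

### 3.2. Slowly convergent sequences

The next lemma says that if $A+B$ is almost zero along a cone and grows away from it, then some sequences stay near the cone and move slowly. The proof adapts the classical invariant cone argument for dynamical systems.

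**Lemma 3.4.** *Let $L=1$ and $\Gamma\ge1$. There are $\varepsilon_0,C>0$, depending only on $\alpha,\theta,\mu,\lambda_1,\Lambda,\Gamma$, with the following property. Let $p\in\Omega$, let $T_*:=(A+B)(p+\cdot)$, let $V\ne\{0\}$ be a closed convex cone, and let $0\le\varepsilon<\varepsilon_0$. Assume that:*

(a) *for each sufficiently small $x\in V$ there is $(y,a)\in\operatorname{Graph}(T_*)$ with*
$$\max\{\|y-x\|,\|a\|\}\le\varepsilon\|x\|+o(\|x\|);$$

(b) *for $(v,g)\in\operatorname{Graph}(T_*)$ with $P_Vv\ne0$ we have, as $v\to0$ and uniformly in $g$,*
$$\operatorname{dist}(v,V)\le\Gamma\|g\|+o(\|v\|).$$

*Then, for all $(u_0,u_1)$ in a nonempty open subset of $H\times H$, we have $v_n\ne p$ for every $n$ and*

$$\liminf_{n\to\infty}\|u_n-p\|^{1/n}\ge1-\bar h\varepsilon-C\varepsilon^{3/2}. \tag{3.7}$$

*Proof.* We may assume $p=0$. The constants $C,K,K',q$ below depend only on the listed quantities, and $C$ may change from line to line.

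For small $t>0$, choose a nondecreasing function $\epsilon(t)$, tending to $\varepsilon$ as $t\downarrow0$, with two properties:

- the maximum in (a) is at most $\epsilon(t)\|x\|$ when $\|x\|\le2t$;
- the $o$-term in (b) is at most $\epsilon(t)\|v\|$ when $\|v\|\le2t$.

Put

$$\bar x_n:=P_Vx_n,\qquad \xi_n:=\|\bar x_n\|,\qquad r_n:=\sqrt{E_n(\bar x_n)}=\min_{x\in V}\sqrt{E_n(x)},\qquad \epsilon_n:=\epsilon(\xi_n).$$

Note that $E_n(0)=\xi_n^2+r_n^2$.

*Step 1: one iteration.* Suppose that $\xi_n$ is positive and lies in the domain of $\epsilon$. Let $(y,a)$ be given by (a) for $x=\bar x_n$. Lemma 3.2(iii) yields, for some $K\ge1$,

$$\|v_n-\bar x_n\|+\|s_n\|+r_{n+1}\le K(r_n+\epsilon_n\xi_n). \tag{3.8}$$

Suppose in addition that $n$ is regular and $\|v_n-\bar x_n\|<\xi_n$. Then $P_Vv_n\neq0$ and $\|v_n\|\le2\xi_n$. By (3.3) and (b), for some $K'\ge1$,

$$r_n\le\operatorname{dist}(v_n,V)+D_n\le K'(D_n+\epsilon_n\xi_n).$$

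Since $\langle g_n-a,v_n-y\rangle\ge0$, inequality (3.8) also gives

$$\langle s_n,v_n-\bar x_n\rangle\ge-h_n\|a\|\|v_n-y\|-\|s_n\|\|y-\bar x_n\|\ge-C\epsilon_n\xi_n(r_n+\epsilon_n\xi_n).$$

Insert these two estimates into (3.4) at the point $\bar x_n$, and use Young's inequality:

$$r_{n+1}^2\le\Big(1-\frac{c_0}{2K'^2}\Big)r_n^2+C\epsilon_n\xi_n(r_n+\epsilon_n\xi_n)\le\Big(1-\frac{c_0}{4K'^2}\Big)r_n^2+C\epsilon_n^2\xi_n^2 .$$

After enlarging $K$, we obtain $q\in(1/2,1)$ such that

$$r_{n+1}\le q^2r_n+K\epsilon_n\xi_n. \tag{3.9}$$

*Step 2: the sequence stays near $V$.* Let $\zeta_n:=r_n/\xi_n$, and suppose that

$$K(\zeta_n+\epsilon_n)\le1-q. \tag{3.10}$$

Then (3.8) gives $\|v_n-\bar x_n\|+\|s_n\|\le(1-q)\xi_n$. Hence $v_n\ne0$ and $\xi_{n+1}\ge q\xi_n>0$. By (3.8) and (3.9),

$$\zeta_{n+1}\le\begin{cases}q\zeta_n+2K\epsilon_n&\text{if } n \text{ is regular},\\ 2K(\zeta_n+\epsilon_n)&\text{in all cases}.\end{cases} \tag{3.11}$$

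Set $K_1:=2K/(1-q)$, and define $\varepsilon_0\in(0,1)$ by $2K(4K)^NK_1\varepsilon_0=1-q$. Choose $t_0>0$ with $\epsilon(t_0)\le\varepsilon_0$. Consider the starting points for which

$$r_1<K_1\varepsilon_0\xi_1,\qquad K_0^N\sqrt{E_1(0)}<t_0 .$$

They form an open set, which contains $u_0=u_1=x$ for every small nonzero $x\in V$. By Lemma 3.2(iv), $\xi_n<t_0$ for all $n$.

Let $j_n\le N$ be the number of irregular indices below $n$. We claim that

$$\xi_n>0\quad\text{and}\quad \zeta_n\le(4K)^{j_n}K_1\varepsilon_0\qquad\text{for all } n.$$

This holds for $n=1$. If it holds for $n$, the choice of $\varepsilon_0$ gives (3.10), and (3.11) then gives the claim for $n+1$. In particular, $\zeta_n\le1/2$ and $\|u_n\|\ge\xi_n-r_n\ge\xi_n/2$ for all $n$.

*Step 3: the rate.* The sequence $E_n(0)$ converges, and $E_n(0)\le2\xi_n^2$. If its limit is positive, then $\|u_n\|$ is bounded away from zero and (3.7) holds. Assume therefore that $\xi_n\to0$, and fix $\sigma\in(\varepsilon,\varepsilon_0)$.

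By (3.11), $\limsup\zeta_n\le K_1\varepsilon$. Hence, for large $n$,

$$\epsilon_n\le\sigma,\qquad \|v_n-\bar x_n\|+\|s_n\|\le C\sigma\xi_n .$$

Let $(y',a')$ be given by (a) for $x=(1+\sqrt\sigma)\bar x_n$. Then $\|a'\|\le\sigma(1+\sqrt\sigma)\xi_n$ and

$$\|y'-v_n-\sqrt\sigma\,\bar x_n\|\le C\sigma\xi_n .$$

The monotonicity inequality $\langle h_na'-s_n,y'-v_n\rangle\ge0$ therefore implies

$$\sqrt\sigma\,\langle s_n,\bar x_n\rangle\le\sqrt\sigma\,\bar h\|a'\|\xi_n+C\sigma^2\xi_n^2 .$$

Consequently, for all large $n$,

$$\xi_{n+1}\ge\frac{\langle x_{n+1},\bar x_n\rangle}{\xi_n}=\xi_n-\frac{\langle s_n,\bar x_n\rangle}{\xi_n}\ge\big(1-\bar h\sigma-C\sigma^{3/2}\big)\xi_n .$$

Taking $n$-th roots and letting $\sigma\downarrow\varepsilon$ proves (3.7). □

Lemma 3.4 requires information at all small scales around one point, whereas (1.2) supplies only a single chord. The next lemma passes from the chord to such a point.

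**Lemma 3.5.** *Let $Q$ be the orthogonal projection onto a finite-dimensional subspace $\Pi$, and let $0<\ell\le1$. Let $T$ be a maximal monotone operator whose chords all satisfy $\langle z,d\rangle\ge\ell\|(I-Q)d\|^2$. Suppose that $T$ has a chord $(d,z)\in\Pi\times\Pi$ with $\|z\|<\sigma$.*

*Then there are $(p,g_*)\in\operatorname{Graph}(T)$ and a linear map $Y:\Pi\to H$ with $\|QY\|>1/(1+\sigma)$ such that $T_*:=T(p+\cdot)-g_*$ has the following properties:*

(i) *for each $x\in\Pi$ there is $y=Yx+o(\|x\|)$ with $x-Qy\in T_*y$;*

(ii) *$\|v-YQv\|\le\|g\|/\ell+o(\|v\|)$ for $(v,g)\in\operatorname{Graph}(T_*)$, uniformly in $g$;*

(iii) *$\langle x-QYx,QYx\rangle\ge\ell\|(I-Q)Yx\|^2$ for all $x\in\Pi$.*

*Proof.* The operator $T+Q$ is maximal monotone and $\ell$-strongly monotone. So $R:=(T+Q)^{-1}$ is $1/\ell$-Lipschitz on $H$.

Let $(y_0,a_0),(y_1,a_1)\in\operatorname{Graph}(T)$ be the endpoints of the given chord, and put $m_i:=a_i+Qy_i$. Then $Rm_i=y_i$, $m_1-m_0\in\Pi$ and

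$$\|m_1-m_0\|<(1+\sigma)\|y_1-y_0\|=(1+\sigma)\|QRm_1-QRm_0\|.$$

Thus the Lipschitz constant of $QR$ on $m_0+\Pi$ exceeds $1/(1+\sigma)$. By Lemma 2.3(iii), the restriction of $R$ to $m_0+\Pi$ has, at some point $m_*$, a derivative $Y$ with $\|QY\|>1/(1+\sigma)$. Set $p:=Rm_*$ and $g_*:=m_*-Qp$.

For (i), take $y:=R(m_*+x)-p$. For (ii), note that $p+v=R(m_*+Qv+g)$, and that this point is within $\|g\|/\ell$ of

$$R(m_*+Qv)=p+YQv+o(\|v\|).$$

Finally, $0\in T_*0$, so the pair in (i) satisfies $\langle x-Qy,y\rangle\ge\ell\|(I-Q)y\|^2$. Replace $x$ by $tx$, divide by $t^2$ and let $t\downarrow0$ to get (iii). □

### 3.3. The threshold

**Theorem 3.6.** *Let $B$ be maximal monotone, assume Condition 3.2, and fix $L>0$ and the step size data. The following statements are equivalent.*

(i) *There is $\rho<1$ such that, for every monotone $L$-Lipschitz $A$ with $\Omega\ne\emptyset$ and all starting points, $\{u_n\}$ converges R-linearly with rate $\rho$ to a point of $\Omega$.*

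(ii) *$L<L_B$.*

*More precisely, suppose that $L\ge L_B$ and $\rho<1$. Then there is an affine, strongly monotone, $L$-Lipschitz $A$ such that $\liminf\|u_n-p\|^{1/n}>\rho$ on a nonempty open set of starting points, where $p$ is the unique solution of (1.1).*

*Proof.* If (ii) holds, apply Proposition 3.3 with any $M\in(L,L_B)$. It remains to prove the last assertion. Take $L=1\ge L_B$ and $\rho<1$.

Choose successively $1=\gamma_0>\gamma_1>\gamma_2>0$ so that, for $j=1,2$, Lemma 3.4 with $\Gamma=1/\gamma_{j-1}$ admits $\varepsilon=\gamma_j$ and the right-hand side of (3.7) exceeds $\rho$. Put $\sigma:=\gamma_2^2/2$ and $\eta:=\sigma/4$.

*Construction of $A$.* Since $\delta_B(1+\eta)=0$, the operator $B$ has a chord $(d,z)$ with $\|z\|\le1+\eta$ and $0\le\langle z,d\rangle<\eta$. Write

$$z=\langle z,d\rangle d+(1+\eta)f,\qquad f\perp d,\quad \|f\|\le1.$$

Let $Q$ be the orthogonal projection onto $\Pi:=\operatorname{span}\{d,f\}$, and define

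$$G:=(1-\eta)S_{d,f}+\eta Q+(I-Q).$$

Both $\Pi$ and $\Pi^\perp$ are invariant under $G$, so $\|G\|\le1$. Also $\langle Gx,x\rangle=\eta\|Qx\|^2+\|(I-Q)x\|^2$. The vector

$$z+Gd=(\langle z,d\rangle+\eta)d+2\eta f$$

lies in $\Pi$ and has norm less than $\sigma$. Hence Lemma 3.5 applies to $T=B+G$ with $\ell=1$, and provides $p$, $g_*$ and $Y$. Set $Ax:=Gx-g_*$. Then $A$ is strongly monotone and $\Omega=\{p\}$.

*Choice of $V$.* Let $W:=I-YQ$. Applying Lemma 3.5(i) to $Qx$, we find for every $x\in H$ a pair $(y,a)\in\operatorname{Graph}(T_*)$ with $a=Q(x-y)$ and

$$\max\{\|y-x\|,\|a\|\}\le\|Wx\|+o(\|x\|). \tag{3.12}$$

Lemma 3.5(ii) says that

$$\|Wv\|\le\|g\|+o(\|v\|)\qquad\text{for }(v,g)\in\operatorname{Graph}(T_*). \tag{3.13}$$

Take a unit vector $x\in\Pi$ with $\|QYx\|>1/(1+\sigma)$. By Lemma 3.5(iii),

$$\begin{aligned}\|Wx\|^2&=\|x-QYx\|^2+\|(I-Q)Yx\|^2\\&\le\|x-QYx\|^2+2\langle x-QYx,QYx\rangle=1-\|QYx\|^2\le2\sigma=\gamma_2^2 .\end{aligned}$$

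The operator $W^*W-I$ is self-adjoint and has finite rank. So $W^*W$ has an orthonormal basis of eigenvectors, and its least eigenvalue is at most $\gamma_2^2$. Since $W=I$ on $\Pi^\perp$ and $\dim\Pi\le2$, at most two eigenvalues, counted with multiplicity, are less than $1$. Hence for some $j\in\{1,2\}$ the interval $(\gamma_j^2,\gamma_{j-1}^2)$ contains no eigenvalue.

Let $V\ne\{0\}$ be spanned by the eigenvectors with eigenvalues at most $\gamma_j^2$. Then

$$\|Wx\|\le\gamma_j\|x\|\quad(x\in V),\qquad \|Wv\|\ge\gamma_{j-1}\operatorname{dist}(v,V)\quad(v\in H).$$

By (3.12) and (3.13), the hypotheses of Lemma 3.4 hold with $\varepsilon=\gamma_j$ and $\Gamma=1/\gamma_{j-1}$. The conclusion follows. □

The sequences just constructed satisfy $v_n\notin\Omega$ for all $n$. The stopping test $v_n=w_n$ of [6] would therefore never end them.

**Corollary 3.7.** *Let $B$ be maximal monotone and assume Condition 3.2. Statement (i) of Theorem 3.6 holds for every $L$ if and only if $\delta_B(M)>0$ for every $M>0$. Moreover:*

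(i) *if $B$ is the subdifferential of a proper lower semicontinuous convex function and the statement holds for one $L>0$, then $B$ is strongly monotone;*

(ii) *if $B$ is Lipschitz continuous and the statement holds for every $L$, then $B$ is strongly monotone.*

*Proof.* The first assertion restates $L_B=\infty$.

For (i), choose $M>L$ with $\delta_B(M)>0$. Proposition 3.3, applied to constant mappings $A$, shows that $B$ is surjective. Every chord of $B$ satisfies $\|z\|\ge m:=\min\{M,\delta_B(M)\}$. Thus $B^{-1}$, the subdifferential of the conjugate function, is single-valued and $1/m$-Lipschitz on $H$. Now apply Lemma 2.3(ii).

For (ii), note that $\delta_B(M)=\delta_B(\infty)$ once $M$ exceeds the Lipschitz constant of $B$. □

A finite threshold can occur. If $B$ is $\omega>0$ times the rotation of the plane through a right angle, then $L_B=\omega$. The next example shows that $L_B=\infty$ does not imply strong monotonicity, even locally.

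**Example 3.8.** Identify $\mathbb R^2$ with $\mathbb C$. Put $B0:=0$ and, for $x\ne0$,

$$Bx:=\phi(t(x))\,x,\qquad t(x):=10+\log(1+|x|^{-2}),\qquad \phi(t):=\frac5t+i\log t .$$

This mapping is continuous. Let $0<|y|\le|x|$ and $t:=t(x)$. We have $|\phi'|\le3/(2t)$ on $[t,\infty)$, as well as

$$0\le t(y)-t\le2\log(|x|/|y|),\qquad |y|\log(|x|/|y|)\le|x-y|.$$

Hence

$$|Bx-By-\phi(t)(x-y)|\le\frac3t|x-y|,$$

and this also holds for $y=0$. Every chord thus satisfies $\langle z,d\rangle\ge2/t$ and $|z|\ge\log t-1$ for some $t\ge10$. So $B$ is maximal monotone and $\delta_B(M)\ge2e^{-M-1}$, which gives $L_B=\infty$. However, $\langle Bx,x\rangle/|x|^2=5/t(x)\to0$ as $x\to0$.

### 3.4. The worst-case rate

Let $\rho_B(L)$ be the infimum of the numbers $\rho$ for which statement (i) of Theorem 3.6 holds simultaneously for all step size data with $\lambda_1\ge\mu/L$. If there is no such number, put $\rho_B(L):=1$.

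**Theorem 3.9.** *Assume Condition 3.2 and put $\chi:=\theta\mu/(1-\alpha)$. For each $\eta\in(0,1)$ there is $\varepsilon_\eta>0$, depending only on $\eta,\alpha,\theta,\mu$, such that*

$$(1-\eta)\chi\,\frac{\delta_B((1+\eta)L)}{L}\le1-\rho_B(L)\le(1+\eta)\chi\,\frac{\delta_B((1-\eta)L)}{L} \tag{3.14}$$

*whenever $B$ is maximal monotone and $\delta_B((1-\eta)L)\le\varepsilon_\eta L$. For every maximal monotone $B$,*

$$\lim_{L\to\infty}L\,(1-\rho_B(L))=\chi\,\delta_B(\infty). \tag{3.15}$$

*Proof.* To prove (3.14), take $L=1$.

For the left inequality we may assume that $\delta:=\delta_B(1+\eta)$ is positive. Apply Proposition 3.3 with $M=1+\eta$. Here $\underline h=\chi$ and $\delta\le\varepsilon_\eta$, so (3.6) gives $\kappa\ge(1-\eta)\chi\delta$ if $\varepsilon_\eta$ is small enough.

For the right inequality choose $\lambda_1=\mu$ and $\tau_n=0$, so that $\bar h=\chi$. Let $\varepsilon_0$ and $C$ be given by Lemma 3.4 for $\Gamma=1/\eta$. We require $\varepsilon_\eta<\varepsilon_0$ and $C\sqrt{\varepsilon_\eta}\le\eta\chi$.

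Let $\delta_B(1-\eta)<\sigma<\varepsilon_0$. Choose a chord $(d,z)$ of $B$ with $\|z\|\le1-\eta$ and $\langle z,d\rangle<\sigma$, and then $\eta'\in(0,\eta]$ with $\langle z,d\rangle+\eta'<\sigma$. Let $Q$ be the orthogonal projection onto $\Pi:=\mathbb Rd$, and set

$$f:=z-\langle z,d\rangle d,\qquad G:=S_{d,f}+\eta'Q+\eta(I-Q).$$

Then $G$ is strongly monotone, $\|G\|\le1$ and $z+Gd=(\langle z,d\rangle+\eta')d$. Apply Lemma 3.5 to $B+G$ with $\ell=\eta$, and put $Ax:=Gx-g_*$. Again $\Omega=\{p\}$.

Write $QYd=\nu d$. We know that $|\nu|>1/(1+\sigma)$, and Lemma 3.5(iii) gives $\nu(1-\nu)\ge0$. Hence

$$0\le1-\nu\le\sigma\nu\le\sigma\|Yd\|.$$

Let $V:=\mathbb RYd$. Lemma 3.5(i) provides the points $\big(tYd+o(t),\ t(1-\nu)d+o(t)\big)$ of $\operatorname{Graph}(T_*)$. So hypothesis (a) of Lemma 3.4 holds with $\varepsilon=\sigma$. Hypothesis (b) holds with $\Gamma=1/\eta$ by Lemma 3.5(ii). It follows that

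$$1-\rho_B(1)\le\chi\sigma+C\sigma^{3/2}.$$

Letting $\sigma\downarrow\delta_B(1-\eta)$ completes the proof of (3.14).

If $\delta_B(\infty)<\infty$, then (3.14) applies for all large $L$. We obtain (3.15) by letting $L\to\infty$ and then $\eta\downarrow0$. If $\delta_B(\infty)=\infty$, Proposition 3.3 with $M=2L$ and $\delta=L$ bounds $1-\rho_B(L)$ below by a positive constant, so (3.15) holds again. □

Thus strong monotonicity is equivalent to $1-\rho_B(L)$ being at least of order $1/L$ as $L\to\infty$. For $\alpha=0$, $\theta=1$ and a $\delta$-strongly monotone $B$, the proof in [6] gives $1-\rho\sim\mu\delta/(2L)$. By (3.15), the exact constant is twice as large for every $B$ with modulus $\delta$. Estimate (3.14) can also be sharp when $\delta_B(\infty)=0$.

**Example 3.10.** On $H=L^2(\mathbb R)$, let $-B$ be the generator of the contraction semigroup

$$(U_tu)(x)=\exp\Big(-\int_0^t(x-s)^2\,ds\Big)u(x-t).$$

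Then $B$ is maximal monotone. The Schwartz space is dense and invariant under $U_t$, hence a core [16], and on it $Bu=u'+x^2u$. For a Schwartz function $u$,

$$\langle Bu,u\rangle=\|xu\|^2,\qquad \|Bu\|^2=\|u'\|^2+\int(x^4-2x)u^2\,dx\ge\|u'\|^2-2\|u\|^2 .$$

Heisenberg's inequality $\|u\|^2\le2\|xu\|\|u'\|$ gives

$$\|u\|^4\le4\langle Bu,u\rangle\big(\|Bu\|^2+2\|u\|^2\big),$$

and this extends to the domain of $B$. On the other hand, if $u$ is the square root of the centered normal density with variance $s$, then $\langle Bu,u\rangle=s$ and $\|Bu\|^2=1/(4s)+3s^2$. Therefore

$$\frac1{4(M^2+2)}\le\delta_B(M)\le\frac1{4(M^2-1)}\qquad(M\ge2).$$

So $B$ is not strongly monotone, $L_B=\infty$, and (3.14) yields

$$1-\rho_B(L)\sim\frac{\theta\mu}{4(1-\alpha)L^3}\qquad(L\to\infty).$$

### 3.5. Rates that depend on the problem

We finally allow the rate to depend on $A$ and on the starting points. The relevant hypothesis is a local form of $L_B=\infty$.

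**Condition 3.3.** For every $(p,b)\in\operatorname{Graph}(B)$ and $M>0$ there are $\delta,r>0$ such that
$$\langle b'-b,x-p\rangle\ge\delta\|x-p\|^2$$
whenever $b'\in Bx$, $\|x-p\|\le r$ and $\|b'-b\|\le M\|x-p\|$.

**Theorem 3.11.** *Let $B$ be maximal monotone, assume Condition 3.2, and fix the step size data. Consider the following property.*

(P) *For every monotone Lipschitz $A$ with $\Omega\ne\emptyset$, the solution is unique and every sequence $\{u_n\}$ converges to it R-linearly.*

*Condition 3.3 implies* (P). *The converse holds if $\operatorname{Graph}(B)$ is a linear subspace, and also if $H$ is finite-dimensional and $\operatorname{Graph}(B)$ is semialgebraic. In the linear case, both properties are equivalent to $L_B=\infty$.*

*Proof. Sufficiency.* Let $p\in\Omega$, and take $\delta,r$ from Condition 3.3 for the point $(p,-Ap)$ and $M=2L$. As in Proposition 3.3, with $m:=\min\{\delta,L\}$,

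$$\|g\|\ge m\|x-p\|\qquad\text{if } g\in(A+B)x \text{ and } \|x-p\|\le r .$$

By Lemma 3.2(iv), $\{v_n\}$ is bounded and $g_n\to0$.

Suppose that $\|v_n-p\|>r$ for infinitely many $n$. For these $n$, choose $t_n\in(0,1)$ so that $y_n:=(1-t_n)p+t_nv_n$ is at distance $r$ from $p$. Let $y_n':=(I+A+B)^{-1}y_n$. Then $\|y_n'-p\|\le r$ and $y_n-y_n'\in(A+B)y_n'$. Add the monotonicity inequalities between this pair and the pairs $(p,0)$ and $(v_n,g_n)$, with weights $1-t_n$ and $t_n$. The result is

$$\|y_n-y_n'\|^2\le\|g_n\|\|y_n'-v_n\|\to0 .$$

Then $r=\|y_n-p\|\le(1+1/m)\|y_n-y_n'\|\to0$, a contradiction.

Thus $\|v_n-p\|\le r$ for large $n$, and the last part of the proof of Proposition 3.3 gives R-linear convergence to $p$. Since $p\in\Omega$ was arbitrary, the solution is unique.

*Necessity.* We first show that (P) fails if $\operatorname{Graph}(B)$ contains a point $(p,b)$ and, for all small $t>0$, points of the form

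$$\big(p+td+o(t),\ b+tz+o(t)\big),\qquad \|d\|=1,\quad\langle z,d\rangle=0. \tag{3.16}$$

Let $Q$ be the orthogonal projection onto $\mathbb Rd$, and put $Ax:=(S_{d,z}+I-Q)(x-p)-b$. The graph of $T_*=(A+B)(p+\cdot)$ contains $(0,0)$ and points $(td+o(t),o(t))$. Since $T_*+Q$ is $1$-strongly monotone, comparison with these points gives

$$\|v-td\|\le\|g\|+o(t)\qquad\text{if } g\in T_*v \text{ and } t=\langle v,d\rangle>0 .$$

After rescaling, Lemma 3.4 applies with $V=[0,\infty)d$ and $\varepsilon=0$. It gives a sequence with $\liminf\|u_n-p\|^{1/n}\ge1$, so (P) fails.

Now suppose that Condition 3.3 fails at $(p,b)$ for some $M$. Then there are positive numbers $t_k\to0$ and points $(p+t_kd_k,b+t_kz_k)\in\operatorname{Graph}(B)$ with

$$\|d_k\|=1,\qquad\|z_k\|\le M,\qquad\langle z_k,d_k\rangle\to0.$$

Passing to a subsequence, we may assume that $(d_k,z_k)\rightharpoonup(d,z)$.

*The semialgebraic case.* Here $\|d\|=1$ and $\langle z,d\rangle=0$. The point $(0,d,z)$ lies in the closure of the semialgebraic set

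$$\{(t,d',z'):t>0,\ (p+td',b+tz')\in\operatorname{Graph}(B)\}.$$

Take a path as in Lemma 2.3(iv). For each small $t>0$, use the first point of the path whose first coordinate equals $t$. This gives (3.16).

*The linear case.* The graph is a closed subspace, so it contains $(d_k,z_k)$ and $(d,z)$. By monotonicity,

$$0\le\lim_k\langle z_k-z,d_k-d\rangle=-\langle z,d\rangle\le0 .$$

If $d\ne0$, the multiples of $(d,z)$ give (3.16) at the origin. If $d=0$, replace $z_k$ by $z_k-z$, so that $(d_k,z_k)\rightharpoonup(0,0)$ and $\|z_k\|\le2M$. We then use a gliding hump construction, familiar from results on arbitrarily slow convergence such as [17].

By Gram–Schmidt orthogonalization along a subsequence, there are mutually orthogonal vectors $\hat d_1,\hat z_1,\hat d_2,\hat z_2,\dots$ with

$$\|\hat d_j\|=1,\qquad\|\hat z_j\|\le2M,\qquad\|d_j-\hat d_j\|+\|z_j-\hat z_j\|\le64^{-j}.$$

The operator $A:=\sum_jS_{\hat d_j,\hat z_j}$ is bounded and skew, and $0\in\Omega$. The vectors $a_j:=z_j+Ad_j\in(A+B)d_j$ satisfy $\|a_j\|\le(1+2M)64^{-j}$.

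Start from $u_0=u_1=\sum_j2^{-j}\hat d_j$. The sequences $\{v_n\}$ and $\{g_n\}$ are bounded. Hence the inequality $\langle g_n-8^ja_j,v_n-8^jd_j\rangle\ge0$ gives $\langle s_n,\hat d_j\rangle\le C8^{-j}$, with $C$ independent of $n$ and $j$. For $n=2^j$ and large $j$,

$$\|x_n\|\ge\langle x_n,\hat d_j\rangle\ge2^{-j}-C4^{-j}\ge\frac1{2n}.$$

Since $x_n=(u_n-\alpha u_{n-1})/(1-\alpha)$, the sequence $\{u_n\}$ does not converge R-linearly to the solution $0$. Hence (P) fails.

Finally, the chords of a linear $B$ are the elements $(d,z)$ of its graph with $\|d\|=1$. So in this case Condition 3.3 is equivalent to $L_B=\infty$. □

Some restriction on $B$ is needed for the converse.

**Example 3.12.** For $k\ge3$, let $t_k:=2^{-k^3}$ and $I_k:=[t_k/k,2t_k]$. Let $B:\mathbb R\to\mathbb R$ be the continuous increasing function which equals the identity outside these intervals, satisfies $B(t_k)=2t_k/k$, and is affine on $[t_k/k,t_k]$ and on $[t_k,2t_k]$. Condition 3.3 fails at the origin, but (P) holds, as we now show.

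Near a solution $p\ne0$, the operator $B$ is strongly monotone, and the sufficiency proof above applies. Suppose that $0\in\Omega$, and put $R_n:=\sqrt{E_n(0)}$. We have $xB(x)\ge2x^2/k$ on $I_k$ and $xB(x)=x^2$ elsewhere. Moreover, either $D_n\ge R_n/2$ or $R_n/2\le|v_n|\le2R_n$. By (3.4), there is $c>0$ such that each regular index satisfies one of two alternatives:

- $R_{n+1}\le e^{-c}R_n$;
- $R_{n+1}\le e^{-c/k}R_n$ and $t_k/(2k)\le R_n\le4t_k$ for some $k$.

After the last irregular index, the second alternative occurs $O(k^2)$ times for each $k$. While $R_n\ge r$, it can occur only with $k^3\le\log_2(4/r)$. Hence $R_n<r$ after $O(\log(1/r))$ iterations as $r\downarrow0$, which is R-linear convergence.

## 4. Conclusions

Under the parameter bound (3.1), the forward-backward-forward type methods have a common R-linear rate for all monotone $L$-Lipschitz forward operators exactly when $L<L_B$. To cover every $L$, it is necessary and sufficient that, for each $M$, the backward operator be strongly monotone along its chords of slope at most $M$. Full strong monotonicity is necessary for subdifferentials. In general, it is equivalent to $1-\rho_B(L)$ being at least of order $1/L$.

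Two questions are not settled here. The upper estimate in (3.14) uses the constant step $\mu/L$, and we have not shown that the constant in (3.15) remains exact when $\lambda_1$ and $\{\tau_n\}$ are held fixed as $L\to\infty$. Also, property (P) has been characterized only for linear operators and for semialgebraic operators in finite dimension. Example 3.12 shows that a general characterization must take a different form.
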